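# A Line-of-Sight Proof of Convergence for Successive Convexification with State Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the global convergence theorem of Mao, Dueri, Szmuk and Açıkmeşe for Successive Convexification (`SCvx`) with a *project-and-linearize* step. A point satisfies a linearized constraint exactly when it can be seen from the corresponding projection point. This observation gives feasibility and descent. Optimality of a limit point for its own subproblem then follows by comparing one competitor with one iterate. The proof uses no rank condition, Lipschitz estimate, Lagrange multiplier, or continuity theory for point-to-set mappings and optimal values. Slater's condition is needed only at the limit point.

*Keywords:* Successive convexification, State constraints, Keep-out zones, Visibility, Global convergence

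## 1. Introduction

Obstacles make trajectory optimization non-convex, even when the cost and the obstacles themselves are convex. A common remedy is to replace the free space by a convex subset containing the current trajectory, optimize there, and repeat. The idea goes back at least to Rosen (1966). It was analyzed through point-to-set mappings by Meyer (1970), and formulated for general inner approximations by Marks and Wright (1978). For motion planning with a smooth, strictly convex cost, see Liu et al. (2017).

In the `SCvx` algorithm of Mao et al. (2017), each constraint is linearized at the nearest point of its keep-out zone. Their main result, Theorem 11, says that the iterates remain feasible and have a limit point that solves the problem convexified at that point. It assumes Slater's condition and the Linear Independence Constraint Qualification (LICQ) throughout the feasible set. The proof rests on four lemmas: invariance of the convexified region, Lipschitz dependence of the linearization, continuity of the region, and continuity of the optimal value. The third is the longest, and restores feasibility with a uniformly bounded right inverse of the Jacobian. The later treatment by Mao and Açıkmeşe (2021) keeps all four.

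The closest general results are those of Lu (2012, Theorem 3.4), who uses Robinson's error bound, and Razaviyayn et al. (2015, Theorem 4), who keep a strictly feasible point feasible along a subsequence. In both, an approximate constraint agrees with the true one in value and to first order at the current iterate. Project-and-linearize does not have this property. Applying these results would first require a reformulation, for instance by signed distance functions, together with proofs that the new constraints are regular and produce the same subproblems.

This paper works directly with the segments issuing from the projection points, and needs neither an error bound nor a reformulation. Two ideas are borrowed. Moving a competitor toward a Slater point, so that it survives perturbations, is classical; see Hogan (1973) and, in the form closest to the one used here, Razaviyayn et al. (2015). The fact that nearest points are visible appears in Deutsch et al. (2012). The contributions are:

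- A line-of-sight description of the convexified region, which gives invariance without normal cones and handles vanishing gradients without LICQ.
- A complete proof of the convergence theorem from this single lemma, under weaker hypotheses.

## 2. Successive Convexification

### 2.1 Problem Formulation

Mao et al. (2017) minimize a continuous convex cost $J$ subject to $x_{i+1}-x_i=f(x_i,u_i)$ and $h(x_i)\ge 0$, with states and controls in compact convex sets. The components of $f$ and $h$ are convex and twice differentiable. Stack the states and controls into $y\in\mathbb R^N$, the defects $f(x_i,u_i)-x_{i+1}+x_i$ into $g(y)$, and $g(y)$ together with all $h(x_i)$ into $q(y)\in\mathbb R^M$. With $P=J+\lambda\|g\|_1$ and $\lambda\ge0$, their algorithm and theorem concern the penalty problem

$$\min\{P(y)\mid y\in F\},\qquad F=\{y\in Y\mid q(y)\ge 0\}, \tag{1}$$

where $Y$ is the product of the state and control sets. Only the following properties will be used.

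**Hypothesis 1.** The set $Y\subset\mathbb R^N$ is compact and convex, and $P$ is continuous on $Y$. For $j=1,\dots,M$, the function $q_j:\mathbb R^N\to\mathbb R$ is convex and continuously differentiable, and the keep-out zone $K_j=\{y\mid q_j(y)\le 0\}$ is nonempty.

Nonemptiness is implicit in Mao et al. (2017), since the algorithm projects onto $K_j$. Convexity of the cost makes the subproblems tractable, but plays no part in the proof.

### 2.2 Project and Linearize

For $z\in F$, let $\bar z_j$ be the unique point of the closed convex set $K_j$ nearest to $z$ in the Euclidean norm. Define

$$l_j(y,z)=\nabla q_j(\bar z_j)^T(y-\bar z_j),\qquad F_z=\{y\in Y\mid l_j(y,z)\ge 0\ \text{ for all } j\}. \tag{2}$$

The set $F_z$ is compact and convex.

We recall why the projection is continuous. If $p\to z$ along a sequence, then $\|p-\bar p_j\|\le\|p-\bar z_j\|$ shows that the points $\bar p_j$ are bounded, and that each of their limit points is a point of $K_j$ nearest to $z$. Hence $\bar p_j\to\bar z_j$. It follows that $l_j(y,z)$ is continuous in $z$.

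The next lemma says that $F_z$ consists of the points of $Y$ that are visible from each $\bar z_j$ when the corresponding set $\{q_j<0\}$ is opaque.

**Lemma 2 (Line of sight).** *For $z\in F$, $y\in\mathbb R^N$ and every $j$, we have $q_j(\bar z_j)=0$ and*

$$l_j(y,z)\ge 0\iff q_j\ge 0\ \text{ on the segment }[\bar z_j,y]. \tag{3}$$

*Moreover, $z\in F_z\subseteq F$.*

**Proof.** First, $q_j\ge0$ on $[\bar z_j,z]$. If $z=\bar z_j$, this holds because $z\in F$. Otherwise, every point of the segment except $\bar z_j$ is closer to $z$ than $\bar z_j$ is, so it lies outside $K_j$, and continuity covers the endpoint. Since $\bar z_j\in K_j$, we get $q_j(\bar z_j)=0$.

The convex function $\psi(t)=q_j(\bar z_j+t(y-\bar z_j))$ therefore has $\psi(0)=0$ and $\psi'(0)=l_j(y,z)$. Such a function is nonnegative on $[0,1]$ exactly when $\psi'(0)\ge0$, which is (3). Taking $y=z$ gives $z\in F_z$, and evaluating $q_j$ at the endpoint $y$ gives $F_z\subseteq F$. ∎

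### 2.3 The `SCvx` Algorithm

Starting from $z^{(0)}\in F$, each succession projects the current point onto the keep-out zones, forms the region (2), and selects any

$$z^{(k+1)}\in\operatorname{argmin}\{P(y)\mid y\in F_{z^{(k)}}\},\qquad k=0,1,\dots \tag{4}$$

By Lemma 2, $F_z$ is a nonempty compact subset of $F$ whenever $z\in F$. Thus (4) is defined for all $k$, and so is the optimal value

$$\Phi(z)=\min\{P(y)\mid y\in F_z\},\qquad z\in F.$$

## 3. Convergence Analysis

One constraint qualification is needed, and only at the limit point $z^*$ under consideration.

**Hypothesis 3 (Slater's condition at $z^*$).** The set $F_{z^*}$ has an interior point.

Mao et al. (2017) assume this at every point of $F$, so the following statement contains their Theorem 11.

**Theorem 4 (Global convergence).** *Let Hypothesis 1 hold, and let $\{z^{(k)}\}$ be generated by (4).*

*(a) The sequence lies in $F$ and has a limit point. The costs $P(z^{(k)})$ are nonincreasing, and every limit point $z^*$ lies in $F$ and satisfies*

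$$P(z^*)=\inf_k P(z^{(k)}). \tag{5}$$

*(b) If Hypothesis 3 holds at a limit point $z^*$, then $P(z^*)=\Phi(z^*)$. That is, $z^*$ is a global minimizer of problem (1) convexified at $z^*$.*

**Proof.** (a) Lemma 2 gives $z^{(k)}\in F_{z^{(k)}}\subseteq F$, so $P(z^{(k+1)})\le P(z^{(k)})$. Since $F$ is compact, limit points exist and lie in $F$. Monotonicity and the continuity of $P$ give (5).

(b) Since $z^*\in F_{z^*}$, it suffices to rule out a point $v\in F_{z^*}$ with $P(v)<P(z^*)$. Given such a $v$, take an interior point $w$ of $F_{z^*}$ and put $y=(1-t)v+tw\in Y$, with $t\in(0,1)$ so small that $P(y)<P(z^*)$. We claim that, for each $j$, $l_j(y,z)\ge 0$ for all $z\in F$ near $z^*$.

If $\nabla q_j(\bar z^*_j)\ne0$, the affine function $l_j(\cdot,z^*)$ is nonconstant and nonnegative around $w$, so it is positive at $w$. Then $l_j(y,z^*)\ge t\,l_j(w,z^*)>0$, and the claim follows by continuity in $z$. If $\nabla q_j(\bar z^*_j)=0$, convexity gives $q_j\ge q_j(\bar z_j^*)=0$ everywhere, and the claim follows from (3).

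There are finitely many constraints and $z^*$ is a limit point, so $y\in F_{z^{(k)}}$ for some $k$. Then

$$P(z^{(k+1)})\le P(y)<P(z^*),$$

contrary to (5). ∎

*Remark.* The proof only needs a point $w\in Y$ with $l_j(w,z^*)>0$ for every $j$ such that $\nabla q_j(\bar z_j^*)\neq0$. In this form it also applies when $Y$ has empty interior, as happens when the initial and final states are prescribed.

*Remark.* The feasibility correction in Lemma 9 of Mao et al. (2017) uses a right inverse of the Jacobian at $z$, whereas the constraints in (2) have gradients $\nabla q_j(\bar z_j)$. The verification there treats these two matrices as equal, although in general they differ. The proof above does not involve this step.

## 4. Analytical Examples

Two planar instances of (1) show the limits of Theorem 4; neither is needed for its proof. Both have the single constraint $q(y)=\|y\|^2-1$. Its gradient never vanishes on $F$, so LICQ holds. Here $\bar z=z/\|z\|$ and

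$$F_z=\{y\in Y\mid z^Ty\ge\|z\|\}.$$

*Slater's condition cannot simply be dropped.* Let $Y=[-1,1]\times[0,1]$ and $P(y)=y_1$. From $(a,1)$ with $0<a\le1$, step (4) leads to $(a',1)$, where

$$a'=\frac{a}{1+\sqrt{1+a^2}}\in(0,a/2).$$

The iterates therefore converge to $z^*=(0,1)$. But $F_{z^*}=[-1,1]\times\{1\}$, so $\Phi(z^*)=-1<0=P(z^*)$.

*Optimality refers to the convexified problem.* Let $Y=[-2,2]^2$ and $P(y)=y_1^2+(y_2+1)^2$. Every $F_z$ has the interior point $\tfrac32\bar z$. The point $z^*=(0,1)$ is the unique minimizer of $P$ on $F_{z^*}=\{y\in Y\mid y_2\ge1\}$, so the sequence started there is constant. On the unit circle, however, $P(y)=2+2y_2<P(z^*)$ for all $y\neq z^*$. Thus, even with LICQ and Slater's condition everywhere, a limit point need not be a local minimizer of $P$ on $F$.

## 5. Conclusion

The convergence theorem for `SCvx` with project-and-linearize follows from one lemma about segments and one comparison of costs. Each iterate is visible from its projections, so the cost never increases. If a limit point failed to solve its own subproblem, a nearby iterate would see a point cheaper than the limiting cost, which is impossible. LICQ, second derivatives and convexity of the cost are unnecessary, and Slater's condition is used at one point only.

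## References

Deutsch, F., Hundal, H., and Zikatanov, L. (2012). Visible points in convex sets and best approximation. arXiv:1211.1351.

Hogan, W.W. (1973). Point-to-set maps in mathematical programming. *SIAM Review*, 15(3), 591–603.

Liu, C., Lin, C.-Y., and Tomizuka, M. (2017). The convex feasible set algorithm for real time optimization in motion planning. arXiv:1709.00627.

Lu, Z. (2012). Sequential convex programming methods for a class of structured nonlinear programming. arXiv:1210.3039 (revised 2022).

Mao, Y. and Açıkmeşe, B. (2021). SCvx-fast: A superlinearly convergent algorithm for a class of non-convex optimal control problems. arXiv:2112.00108.

Mao, Y., Dueri, D., Szmuk, M., and Açıkmeşe, B. (2017). Successive convexification of non-convex optimal control problems with state constraints. arXiv:1701.00558.

Marks, B.R. and Wright, G.P. (1978). A general inner approximation algorithm for nonconvex mathematical programs. *Operations Research*, 26(4), 681–683.

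Meyer, R. (1970). The validity of a family of optimization methods. *SIAM Journal on Control*, 8, 41–54.

Razaviyayn, M., Tseng, H.-W., and Luo, Z.-Q. (2015). Computational intractability of dictionary learning for sparse representation. arXiv:1511.01776, Appendix, Part II.

Rosen, J.B. (1966). Iterative solution of nonlinear optimal control problems. *SIAM Journal on Control*, 4(1), 223–244.
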